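# Sharp Truncation Error for Completely Random Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Completely random measure (CRM) priors are commonly made finite by stopping a sequential representation after $K$ terms. Campbell, Huggins, How and Broderick bounded the resulting total variation error by the probability that $N$ observations use a discarded atom. We determine the worst-case error itself, up to absolute constants, for every rate measure, likelihood, series or superposition representation, $N$ and $K$. For power-law processes with discount $d$, the true error is smaller than the earlier estimate by a factor of order $N^{d/2}$, and we find its limit at the critical truncation level. The inverse-Lévy representation is rate-optimal for these processes, but not for their normalizations. We construct a representation of the generalized gamma process whose normalized truncations converge faster than every power of $K$.

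## 1. Introduction

Documents, genomes and user profiles can all be described by the latent traits they exhibit, and larger data sets tend to reveal more traits. Bayesian nonparametric models allow for this growth by assigning rates to infinitely many traits, usually through a CRM (Kingman, 1967). For computation, one often generates the traits in sequence and stops at a level $K$. Choosing $K$ requires knowing how much this changes the distribution of the data.

Building on Ishwaran and James (2001), Campbell et al. (2019) bounded the change by $1-e^{-B_{N,K}}$. Here $B_{N,K}$ is the expected number of discarded traits used by $N$ observations. Lee et al. (2019) applied this approach to further series, and Li and Campbell (2020) extended it to networks. Nguyen et al. (2020) gave upper and lower bounds for approximations with independent weights. Zhang and Dassios (2025) studied merging the discarded weights into one atom.

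The bound $1-e^{-B_{N,K}}$ counts every lost trait as a failure. However, the number of observed traits is random, and a loss much smaller than its fluctuations is hard to detect. Our contributions are as follows.

1. We give matching upper and lower bounds on the error of every series representation, with absolute constants and no regularity assumptions (Theorem 4.2). This is our main result. Theorem 4.5 is the simpler counterpart for superposition representations.
2. For power-law CRMs, we replace the factor $N$ in the known rates by $N^{1-d/2}$ and obtain sharp constants at the critical level. We also show that no representation improves on the inverse-Lévy rate (Theorem 4.7).
3. For the normalized generalized gamma process, we give one representation, independent of $N$, whose error is superpolynomially small once $K\ge N^{d+\eta}$, for any $\eta>0$ (Theorem 5.3).

The superposition case compares two product measures. Constant-factor formulas for that problem were recently obtained by Avital et al. (2026) and, for Bernoulli products, by Smirnov (2026). Theorem 4.5 should be regarded as a Poisson form of those results. A truncated series instead produces a continuous mixture of product measures, which they do not cover. Our norm is the classical $L^1+L^2$ norm used to estimate sums of independent variables (Johnson and Schechtman, 1989). The third contribution uses moment matching of rate measures, as in Tankov (2010). What is new there is that the matching is achieved purely by discarding atoms, in a nested way.

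Sections 2 and 3 introduce the model and the representations. Section 4 treats CRMs and Section 5 their normalizations. Section 6 summarizes the rates, and Section 7 discusses limitations. Proofs of the lemmas and theorems are in the appendices.

## 2. Background

### 2.1. CRMs and truncation

Let $\nu$ be an infinite measure on $(0,\infty)$ with $\int\min(1,\theta)\,\nu(d\theta)<\infty$. We write $\Theta=\sum_k\theta_k\delta_{\psi_k}\sim\mathrm{CRM}(\nu)$ when the nonzero weights form a Poisson process with rate measure $\nu$ and the labels $\psi_k$ are independent draws from a distribution $G$. We take $G$ to be nonatomic; only the lower bounds need this.

Let $h(\cdot\mid\theta)$ be a probability mass function on $\{0,1,\dots\}$, and put $\pi(\theta)=h(0\mid\theta)$. We assume $\pi(0)=1$ and $0<\int(1-\pi)\,d\nu<\infty$. For $n=1,\dots,N$, the model is

$$
X_n=\sum_k x_{nk}\delta_{\psi_k},\qquad x_{nk}\mid\Theta\overset{\text{ind}}{\sim}h(\cdot\mid\theta_k),\qquad Y_n\mid X_n\overset{\text{ind}}{\sim}f(\cdot\mid X_n).
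$$

Let $p_{N,\infty}$ be the marginal density of $Y_{1:N}$, and let $p_{N,K}$ be that density when $\Theta$ is replaced by a truncation $\Theta_K$. The bounds of Campbell et al. hold for all $f$. The best possible bound of this kind is

$$
\Delta=\Delta_{N,K}:=\sup_f\tfrac12\|p_{N,\infty}-p_{N,K}\|_1 .
$$

### 2.2. A norm on intensities

For vectors indexed by a countable set, write $|b|=\sum_x|b(x)|$ and $\langle b,\varphi\rangle=\sum_xb(x)\varphi(x)$. Let $\mathrm{Poi}(w)$ be the law of independent Poisson variables with means $w(x)$. For summable $b$ and positive summable $w$, define

$$
\begin{aligned}
\|b\|_w&:=\max\Big\{\langle b,\varphi\rangle:\ -1\le\varphi\le1,\ \langle w,\varphi^2\rangle\le1\Big\}\\
&\phantom{:}=\min_{b=b'+b''}\Big\{|b'|+\Big(\sum_x\frac{b''(x)^2}{w(x)}\Big)^{1/2}\Big\}.
\end{aligned}\tag{2.1}
$$

Lemma A.1 proves the equality and reduces evaluation to one scalar equation. The norm is nonincreasing in $w$. On $b\ge0$ it is nondecreasing in $b$, and a constant $\varphi$ gives the first inequality in

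$$
\frac{|b|}{\sqrt{\max(1,|w|)}}\le\|b\|_w\le|b|.\tag{2.2}
$$

The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors. These constants are **absolute** in Theorems 4.2 and 4.3 and their proofs. In statements about specific classes of processes they may depend on the model and the representation, but never on $N$ or $K$.

### 2.3. The gamma-Poisson process

Our running example pairs the Poisson likelihood with the generalized gamma process,

$$
\nu(d\theta)=c\,\theta^{-1-d}e^{-\lambda\theta}d\theta,\qquad c=\frac{\gamma\lambda^{1-d}}{\Gamma(1-d)},\qquad 0\le d<1.
$$

## 3. Sequential representations

We use the two classes of Campbell et al. (2019). Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and let $F_K$ be the distribution function of $\Gamma_K$.

**Series representations.** Here $\theta_k=\tau(V_k,\Gamma_k)$, where $\tau\ge0$ is measurable and the $V_k$ are i.i.d. and independent of $(\Gamma_k)$. The truncation keeps the terms $k\le K$. For $s\ge0$, the tail measure is

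$$
\nu_s^+(A)=\int_s^\infty\mathbb P(\tau(V_1,u)\in A)\,du,\qquad A\subset(0,\infty).
$$

The inverse-Lévy representation (Ferguson and Klass, 1972) is the one that lists the weights in decreasing order.

**Superposition representations.** Here $\Theta$ is a sum of independent CRMs with finite rate measures. The truncation keeps the first $K$ summands, and $\nu_K^+$ is the rate measure of the rest.

**Patterns.** In either class, the *pattern* of atom $k$ is $x_k=(x_{1k},\dots,x_{Nk})$. For a nonzero pattern $x$, put

$$
\mu(x)=\int\prod_{n=1}^Nh(x_n\mid\theta)\,\nu(d\theta),\qquad b_s(x)=\int\prod_{n=1}^Nh(x_n\mid\theta)\,\nu_s^+(d\theta).
$$

We work on $\mathcal X=\{x\ne0:\mu(x)>0\}$ and write

$$
\mu_s=\mu-b_s,\qquad\Lambda=|\mu|,\qquad\Lambda_s=|\mu_s|,\qquad B(s)=|b_s|,\qquad D(s)=\|b_s\|_\mu .
$$

Thus $\Lambda<\infty$ is the expected number of observed traits. For a series representation, $\Lambda_s\le s$.

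## 4. Truncation analysis

In this notation, the series and superposition theorems of Campbell et al. state that

$$
\Delta_{N,K}\le1-e^{-B_{N,K}},\qquad B_{N,K}=\begin{cases}\mathbb E\,B(\Gamma_K)&\text{(series)},\\ B(K)&\text{(superposition)}.\end{cases}\tag{4.1}
$$

Their starting point is a coupling inequality, which we replace by an identity. Let $M(x)$ and $M^K(x)$ count the atoms of $\Theta$ and $\Theta_K$ that have pattern $x\in\mathcal X$.

**Lemma 4.1 (Reduction to patterns).** $\Delta_{N,K}=d_{\rm TV}(M,M^K)$, the total variation distance between the laws of $M$ and $M^K$.

### 4.1. Series representations

Put $p=\mu/\Lambda$ and $p_s=\mu_s/\Lambda_s$, with $p_s=p$ if $\Lambda_s=0$. Define

$$
\kappa(s)=1+K/s,\qquad\rho(s)=\kappa(s)\,\|b_s\|_{\kappa(s)\mu}.
$$

Let $S\sim\mathrm{Gam}(K+1,1)$ and $T\mid S\sim\mathrm{Bin}(K,\Lambda_S/S)$.

**Theorem 4.2 (Exact order of the series truncation error).** For every series representation and all $N,K\ge1$,

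$$
\Delta_{N,K}\asymp\mathcal E_1+\mathcal E_2+\mathcal E_3
$$

with absolute constants, where

$$
\begin{aligned}
\mathcal E_1&=\sum_{n\ge0}\Big|\mathbb P(T=n)-e^{-\Lambda}\frac{\Lambda^n}{n!}\Big|,\\
\mathcal E_2&=\sum_{n=1}^Kn\,\|\zeta_n\|_{np},\qquad\zeta_n=\mathbb E\big[(p_S-p)\,\mathbf 1\{T=n,\ \rho(S)\le1\}\big],\\
\mathcal E_3&=\mathbb E\min\{1,\rho(S)^2\}.
\end{aligned}
$$

The term $\mathcal E_1$ is the error in the number of observed traits. The term $\mathcal E_2$ is the first-order error in their patterns, given that number, and $\mathcal E_3$ accounts for all higher orders. None of them involves a sum over data sets.

The next result is easier to apply. It replaces $B$ in (4.1) by the smaller quantity $D$.

**Theorem 4.3 (One-term bounds).** Let $\varepsilon=\mathbb E\min\{1,D(\Gamma_K)\}$, so that $\varepsilon\le B_{N,K}$. With absolute constants,

$$
\frac{\varepsilon}{\log^{3/2}(e/\varepsilon)}\lesssim\Delta_{N,K}\lesssim\varepsilon\log^{1/2}(e/\varepsilon),\tag{4.2}
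$$

$$
\min\{1,D(K)\}\lesssim\Delta_{N,K}\lesssim\varepsilon+F_K(2\Lambda).\tag{4.3}
$$

*Remark.* Chernoff's inequality gives $F_K(K/2)\le e^{-K/6}$. The last term in (4.3) is therefore exponentially small when $K\ge4\Lambda$.

**Example 4.4 (The upper bound in (4.2) is attained).** Let $N=1$, and let a trait have count $1$ if $\theta\ge1$ and count $0$ otherwise. Suppose $\Lambda=\nu[1,\infty)$ is a positive integer, and truncate the inverse-Lévy representation at $K=2\Lambda$. Then $|M^K|=\min(|M|,K)$, so $\Delta=\mathbb P(|M|>K)$. Also $D(s)=(\Lambda-s)_+/\sqrt\Lambda$.

Beyond $K$, successive Poisson probabilities have ratio at most $1/2$. Hence $\varepsilon\le\mathbb E(|M|-K)_+/\sqrt\Lambda\le2\Delta/\sqrt\Lambda$. Since $\varepsilon\ge F_K(\Lambda/2)/2\ge e^{-C\Lambda}$ for an absolute $C$, we get $\Delta\gtrsim\varepsilon\log^{1/2}(e/\varepsilon)$.

### 4.2. Superposition representations

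**Theorem 4.5 (Exact order of the superposition truncation error).** For every superposition representation and all $N,K\ge1$,

$$
\tfrac1{15}\min\{1,D(K)\}\le\Delta_{N,K}\le\min\{1,D(K)\}.
$$

Let $\mathcal X_1$ be the set of the $N$ unit vectors, which are the patterns of traits seen exactly once.

**Example 4.6 (Gamma-Poisson process, $d=0$).** The size-biased representation has $\nu_K^+(d\theta)=e^{-K\theta}\nu(d\theta)$. Thus $\mu(\mathcal X_1)\le\gamma\lambda$ and $b_K(\mathcal X_1)=\gamma\lambda N/(\lambda+N+K)$, while $B(K)\le\gamma\lambda N/K$. Taking $\varphi$ proportional to $\mathbf 1_{\mathcal X_1}$ in (2.1) gives $\Delta\asymp\min(1,N/K)$. In this case (4.1) already has the right order.

### 4.3. Power-law processes

The situation changes when $0<d<1$. Consider the following conditions.

- **(P1)** Near zero, $\nu$ has a density $\nu(\theta)\sim c\,\theta^{-1-d}$, with $c>0$ and $0<d<1$.
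- **(P2)** Both $1-\pi(\theta)$ and $h(1\mid\theta)$ equal $\theta+O(\theta^2)$ as $\theta\to0$.
- **(P3)** For some $A,\alpha>0$, the tail moments $m_j(s)=\int\min(1,\theta)^j\,\nu_s^+(d\theta)$ satisfy $m_1(s)\sim As^{-\alpha}$ and $m_2(s)=O(s^{-\alpha(2-d)/(1-d)})$ as $s\to\infty$.

For superpositions, $s$ ranges over the integers. The first two conditions cover the gamma-Poisson, beta-Bernoulli and beta prime-odds Bernoulli processes with positive discount.

**Theorem 4.7 (Power-law truncation error).** Assume (P1) and (P2).

(i) Under (P3), for all $N,K\ge1$,
$$
\Delta_{N,K}\asymp\min\{1,\ N^{1-d/2}K^{-\alpha}\}.
$$

(ii) Under (P3), if $N\to\infty$ and $N^{1-d/2}K^{-\alpha}\to t\in(0,\infty)$, then
$$
\Delta_{N,K}\longrightarrow2\Phi\Big(\frac{At}{2\sqrt{c\,\Gamma(1-d)}}\Big)-1,
$$
where $\Phi$ is the standard normal distribution function. In this regime the bound (4.1) tends to $1$.

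(iii) Consider any series representation, or any superposition representation in which $\Theta_K$ has at most $K$ atoms in expectation. With a constant depending only on $\nu$ and $h$,
$$
\Delta_{N,K}\gtrsim\min\{1,\ N^{1-d/2}K^{1-1/d}\}.
$$

**Example 4.8 (Gamma-Poisson process, $d>0$).** All five representations that Campbell et al. give for this process satisfy (P3).

- *Inverse-Lévy and rejection.* The tail $\nu_s^+$ is $\nu$ restricted to $(0,\delta)$, where $\delta\sim(c/(ds))^{1/d}$. So $m_j\sim c\delta^{j-d}/(j-d)$ and $\alpha=1/d-1$. For the inverse-Lévy representation this uses only (P1), so it attains the rate in (iii).
- *Thinning and size-biased.* The tails are $(1-s\theta/\gamma)_+\nu(d\theta)$ and $e^{-s\theta}\nu(d\theta)$. In both cases $m_j\sim C_js^{d-j}$, so $\alpha=1-d$.
- *Power-law.* Summand $k$ has on average $\gamma$ atoms, with weights distributed as $VU_k\prod_{i<k}(1-U_i)$. The factors are independent, with $V\sim\mathrm{Gam}(\lambda,\lambda)$ and $U_i\sim\mathrm{Beta}(1-d,\lambda+id)$. Since $\mathbb E(1-U_i)^j=1-j(1-d)/(id)+O(i^{-2})$, a weight has $j$th moment asymptotic to $C_jk^{-j/d}$. So $\alpha=1/d-1$.

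## 5. Normalized truncation analysis

Now let $X_1,\dots,X_N$ be independent draws from $\Xi=\Theta/\Theta(\Psi)$, where $\Psi$ is the label space. The truncated model uses $\Xi_K=\Theta_K/\Theta_K(\Psi)$, defined arbitrarily if $\Theta_K=0$. Let $\Delta^\Xi_{N,K}$ be the resulting error, again maximized over $f$. A Poissonization argument transfers our upper bounds.

**Lemma 5.1 (Transfer to normalized measures).** Let $\Theta'\sim\mathrm{CRM}(\nu')$. Let $\Theta''$ be a finite discrete random measure whose labels are i.i.d. from $G$, independently of its weights. Let $M'$ and $M''$ be their pattern counts for $n$ observations with Poisson likelihood. The total variation distance between samples of size $N$ from the two normalizations is at most

$$
d_{\rm TV}(M',M'')+\exp\Big(1-\int\big(1-e^{-n\theta/(2N)}\big)\,\nu'(d\theta)\Big).
$$

**Corollary 5.2 (Normalized power-law truncation error).** Under (P1) and (P3), if $t=N^{1-d/2}K^{-\alpha}\le1$, then $\Delta^\Xi_{N,K}\lesssim t\log^{1/d-1/2}(e/t)$.

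The lower bound of Theorem 4.7(iii) does not transfer.

**Theorem 5.3 (A representation with superpolynomial convergence).** Let $\nu(d\theta)=c\,\theta^{-1-d}e^{-\lambda\theta}d\theta$, with $c>0$, $\lambda\ge0$ and $0<d<1$.

(i) The inverse-Lévy representation has $\Delta^\Xi_{N,K}\gtrsim K^{1-1/d}$ for all $N\ge2$.

(ii) There is a superposition representation of $\mathrm{CRM}(\nu)$, depending only on $\nu$, in which $\Theta_K$ has at most $K$ atoms in expectation and the following holds. For each $\eta>0$ there are $C_\eta,c_\eta>0$ such that
$$
\Delta^\Xi_{N,K}\le C_\eta\exp\big(-c_\eta(\log K)^{3/2}\big)\qquad\text{whenever }K\ge N^{d+\eta}.
$$

*Remark.* The exponent $d$ cannot be lowered. The number of distinct values among $N$ draws from $\Xi$, divided by $N^d$, has an almost surely positive limit (Gnedin et al., 2007). Any approximation with $o(N^d)$ expected atoms therefore has error tending to $1$.

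The construction uses self-decomposability: a slightly shrunken copy of $\Theta$ can be obtained, in law, by discarding a small fraction of the atoms of every size. Normalization cancels the shrinkage. The discarded atoms then leave room to compensate for the missing small weights. Each atom is withheld with probability $\gtrsim1/\log K$, so bounds based on the probability of using a discarded atom cannot detect the fast rate.

## 6. Summary of results

The table compares the rates for the gamma-Poisson process with $0<d<1$, in the range where $\Delta_{N,K}$ is small. The last column gives the level required for a fixed small error when $d=1/2$.

| Representation | Order of $B_{N,K}$ | Exact order of $\Delta_{N,K}$ | Level from (4.1), true level |
|---|---|---|---|
| Inverse-Lévy, rejection, power-law | $NK^{1-1/d}$ | $N^{1-d/2}K^{1-1/d}$ | $N,\quad N^{3/4}$ |
| Thinning, size-biased | $NK^{d-1}$ | $N^{1-d/2}K^{d-1}$ | $N^2,\quad N^{3/2}$ |

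## 7. Discussion

For CRMs, no bound that holds for all $f$ can improve on Theorems 4.2 and 4.5 by more than an absolute factor. We have not optimized the constants, and a particular $f$ may have smaller error. As in Campbell et al., the analysis concerns the marginal law of the data rather than a posterior.

For normalized measures we do not have a general two-sided formula. Theorem 5.3 shows that such a formula must account for scale invariance. Its construction is asymptotic, and we have not assessed it at moderate $K$.

## Appendix A. Technical lemmas

Throughout the appendices, $C$ denotes a constant that may change from line to line.

**Lemma A.1.** The two expressions in (2.1) are equal. The maximum is attained by a $\varphi$ that is a nondecreasing function of $b/w$. If $b\ge0$, the optimal $\varphi$, $b'$ and $b''$ can be taken nonnegative.

*Proof.* By Cauchy–Schwarz, each value in the maximum is at most each value in the minimum. If $w(\{b\ne0\})\le1$, equality holds for $\varphi=\operatorname{sign}b$ and $b'=b$.

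Otherwise, let $\varphi$ be $b/(tw)$ clipped to $[-1,1]$, and choose $t>0$ by continuity so that $\langle w,\varphi^2\rangle=1$. Put $b''=tw\varphi$. Then $b'=b-b''$ vanishes unless $\varphi=\pm1$, where it has the sign of $\varphi$. Both expressions therefore equal $|b'|+t$. ∎

**Lemma A.2.** Let $x_1,\dots,x_n$ be i.i.d. from a positive mass function $p$. Let $\zeta$ be summable with sum zero, and put $a=\zeta/p$ and $R=n\|\zeta\|_{np}$. Then

$$
R/4\le\mathbb E\Big|\sum_ia(x_i)\Big|\le2R.\tag{A.1}
$$

If $a\ge-1$, then for an absolute $C$,

$$
\mathbb E\Big|\prod_i(1+a(x_i))-1-\sum_ia(x_i)\Big|\le CR^2.\tag{A.2}
$$

Estimate (A.1) is a case of the Johnson–Schechtman inequality. We include a direct proof.

*Proof.* Center both parts of an optimal decomposition in (2.1). This gives $a=a'+a''$ with both parts of mean zero and $\beta_1+\beta_2\le2R$, where $\beta_1=n\mathbb E|a'|$ and $\beta_2=(n\mathbb Ea''^2)^{1/2}$. The upper bound in (A.1) follows.

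For the lower bound, take the optimal $\varphi$, so that $n\mathbb E\varphi^2\le1$ and $n\mathbb E[a\varphi]=R$. With independent copies $x_i'$, put

$$
A_i=a(x_i)-a(x_i'),\qquad U_i=\tfrac12\big(\varphi(x_i)-\varphi(x_i')\big).
$$

Each $U_i$ is symmetric, lies in $[-1,1]$, and has $\mathbb E\cos U_i\ge1-1/(4n)$. Moreover $\mathbb E[A_iU_i]=R/n$, and $A_iU_i\ge0$ because $\varphi$ is nondecreasing in $a$. Hence

$$
2\,\mathbb E\Big|\sum_ia(x_i)\Big|\ge\mathbb E\Big[\sum_iA_i\,\sin\Big(\sum_jU_j\Big)\Big]=n\,\mathbb E[A_1\sin U_1]\,(\mathbb E\cos U_1)^{n-1}\ge\tfrac34R\sin1\ge\tfrac R2.
$$

If $R>1$, the left side of (A.2) is at most $2+2R\le4R^2$. If $R\le1$, expand the product as

$$
\sum_{I\subset\{1,\dots,n\}}L_I\prod_{i\in I}a'(x_i),\qquad L_I=\prod_{i\notin I}(1+a''(x_i)).
$$

Orthogonality gives $\mathbb EL_I^2\le e^{\beta_2^2}$ and $\mathbb E(L_I-1)^2\le e^{\beta_2^2}-1$. It also gives $\mathbb E(L_\emptyset-1-\sum_ia''(x_i))^2\le e^{\beta_2^2}-1-\beta_2^2$. Separating the sets $I$ of size $0$, $1$ and at least $2$ bounds the left side of (A.2) by

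$$
(e^{\beta_2^2}-1-\beta_2^2)^{1/2}+\beta_1(e^{\beta_2^2}-1)^{1/2}+(e^{\beta_1}-1-\beta_1)e^{\beta_2^2/2}\le CR^2.\qquad∎
$$

**Lemma A.3.** Let $0\le\varphi\le1$, $P\sim\mathrm{Poi}(b)$ and $W=\langle P,\varphi\rangle$. Let $U$ be independent of $W$, with variance at most $1$. There is a nondecreasing $\sigma:\mathbb R\to[0,1]$ such that

$$
\mathbb E[\sigma(U+W)-\sigma(U)]\ge\tfrac1{15}\min\{1,\langle b,\varphi\rangle\}.
$$

*Proof.* Let $\sigma$ rise linearly from $0$ at $\mathbb EU-2$ to $1$ at $\mathbb EU+3$. With probability at least $3/4$ we have $|U-\mathbb EU|\le2$, and then the increment is at least $\min(1,W)/5$. Finally,

$$
\mathbb E\min(1,W)\ge1-\mathbb Ee^{-W}\ge1-e^{-(1-1/e)\langle b,\varphi\rangle}\ge0.46\min\{1,\langle b,\varphi\rangle\}.\qquad∎
$$

We also use two standard bounds, which follow from coupling and from the Hellinger affinity of Poisson laws:

$$
d_{\rm TV}(\mathrm{Poi}(w),\mathrm{Poi}(w'))\le\min\Big\{|w-w'|,\ \Big(\sum_x\big(\sqrt{w(x)}-\sqrt{w'(x)}\big)^2\Big)^{1/2}\Big\}.\tag{A.3}
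$$

## Appendix B. Proofs of CRM truncation bounds

### B.1. Reduction to patterns

By the marking theorem, $M\sim\mathrm{Poi}(\mu)$. We couple the two models so that retained atoms keep their patterns. Then $M^K\le M$ coordinatewise.

*Proof of Lemma 4.1.* In both models the observations arise from the pattern counts through the same kernel: attach i.i.d. labels and apply $f$. Hence $\Delta\le d_{\rm TV}(M,M^K)$.

Conversely, partition $\Psi$ into $J$ cells of $G$-mass $1/J$, and let $Y_n$ list the masses that $X_n$ gives to the cells. The pattern counts can be read from $Y_{1:N}$ unless two observed traits share a cell. In either model this has probability at most $\Lambda^2/(2J)$. So $\Delta\ge d_{\rm TV}(M,M^K)-\Lambda^2/J$. Let $J\to\infty$. ∎

### B.2. Series representation truncation

We realize $S=\Gamma_{K+1}$ and $T=|M^K|$. Given $S=s$, the first $K$ arrival times are an ordered uniform sample on $[0,s]$. Hence $T\sim\mathrm{Bin}(K,\Lambda_s/s)$. Given also $T=n$, the vector $M^K$ counts $n$ i.i.d. draws from $p_s$.

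The proof linearizes this mixture with a remainder of order $\mathcal E_3$. The key step is to show that $\mathcal E_3$ is itself at most a constant times $\Delta$.

**Lemma B.1.** If $s>0$, $0\le\varphi\le1$ and $\kappa(s)\langle\mu_s,\varphi^2\rangle\le1$, then

$$
\Delta\ge\tfrac1{15}F_K(s)\min\{1,\langle b_s,\varphi\rangle\}.
$$

Consequently, $\mathcal E_3\le60\Delta$.

*Proof.* Set $\varphi(0)=0$. Let $J=\#\{k:\Gamma_k\le s\}$ and $\Omega=\{J\ge K\}$, so that $\mathbb P(\Omega)=F_K(s)$. Put

$$
U=\sum_{k\le J}\varphi(x_k),\qquad W=\sum_{k>J}\varphi(x_k).
$$

The pattern counts after time $s$ have law $\mathrm{Poi}(b_s)$ and are independent of $(J,U)$. Given $J$, the variable $U$ is distributed as a sum of $J$ i.i.d. copies of a variable $\xi$, with $\mathbb E\xi^2=\langle\mu_s,\varphi^2\rangle/s\le1/(s+K)$.

Let $q=\mathbb P(J=K\mid\Omega)$ and $\bar J=\mathbb E[J\mid\Omega]\ge K$. The identity $j\,\mathbb P(J=j)=s\,\mathbb P(J=j-1)$ gives

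$$
\bar J=s+Kq,\qquad\mathbb E[J(J-1)\mid\Omega]=s\bar J+K(K-1)q.
$$

Hence $\operatorname{Var}(J\mid\Omega)=\bar J-Kq(\bar J-K+1)\le\bar J$, and

$$
\operatorname{Var}(U\mid\Omega)=\bar J\operatorname{Var}\xi+\operatorname{Var}(J\mid\Omega)(\mathbb E\xi)^2\le\bar J\,\mathbb E\xi^2\le1.
$$

Apply Lemma A.3 conditionally on $\Omega$. The difference $\sigma(\langle M,\varphi\rangle)-\sigma(\langle M^K,\varphi\rangle)$ is always nonnegative, and on $\Omega$ it is at least $\sigma(U+W)-\sigma(U)$. Its expectation is at most $\Delta$. This proves the first claim.

Now take $\varphi$ optimal for $\|b_s\|_{\kappa(s)\mu}$, so that $\langle b_s,\varphi\rangle=\rho(s)/\kappa(s)$. Since $KF_{K+1}(s)\le\mathbb E[J;J\ge K+1]=sF_K(s)$, we have $\kappa(s)F_{K+1}(s)\le2F_K(s)$. Therefore

$$
F_{K+1}(s)\min\{1,\rho(s)\}\le30\Delta\qquad\text{for all }s>0.
$$

For $0<t<1$, taking the supremum over $\{s:\rho(s)>t\}$ gives $\mathbb P(\rho(S)>t)\le30\Delta/t$. Thus

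$$
\mathcal E_3=\int_0^12t\,\mathbb P(\rho(S)>t)\,dt\le60\Delta.\qquad∎
$$

**Lemma B.2.** Let $R_n(s)=n\|p_s-p\|_{np}$ and $R_0(s)=0$. If $\rho(s)\le1$, then

$$
\mathbb E[R_T(s)\mid S=s]\le2\rho(s),\qquad\mathbb E[R_T(s)^2\mathbf 1\{T\ge2\}\mid S=s]\le16\rho(s)^2.
$$

*Proof.* We may assume $y:=\Lambda_s/\Lambda>0$. Put $L=\kappa(s)\Lambda$ and $r=b_s/\mu$. Then $\mathbb E_pr=1-y$ and $p_s/p-1=(\mathbb E_pr-r)/y$.

By (2.1), we can write $r=r'+r''$ with $\rho(s)=\beta_1+\beta_2$, where $\beta_1=L\,\mathbb E_p|r'|$ and $\beta_2=(L\,\mathbb E_pr''^2)^{1/2}$. Centering both parts gives

$$
R_n(s)\le\frac1y\Big(\frac{2\beta_1n}{L}+\beta_2\sqrt{\frac nL}\Big).\tag{B.1}
$$

Condition on $S=s$, and let $\bar T=\mathbb ET\le Ly$. We claim that $\min(\bar T,\bar T^2)\le4Ly^2$. If $y\ge1/2$, then $\bar T\le2Ly^2$. If $y<1/2$, then (2.2) gives $1\ge\rho(s)\ge\frac12\min(L,\sqrt L)$. So $L\le4$ and $\bar T^2\le4Ly^2$, which proves the claim.

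Since $T$ is integer-valued and $\mathbb E[T(T-1)]\le\bar T^2$, it follows that

$$
\mathbb E\sqrt T\le2y\sqrt L,\qquad\mathbb E[T;T\ge2]\le4Ly^2,\qquad\mathbb E[T^2;T\ge2]\le2L^2y^2.
$$

Inserting these in (B.1) bounds the two expectations by $2\beta_1+2\beta_2$ and $16\beta_1^2+8\beta_2^2$. ∎

*Proof of Theorem 4.2.* In each model, list the nonzero patterns in uniformly random order. This preserves total variation distance. On lists of length $n$, the densities with respect to $p^{\otimes n}$ are

$$
v_n=e^{-\Lambda}\frac{\Lambda^n}{n!}\qquad\text{and}\qquad\mathbb E\Big[\mathbf 1\{T=n\}\prod_{i=1}^n\frac{p_S(x_i)}{p(x_i)}\Big].
$$

Replace the product by $1$ when $\rho(S)>1$, and by $1+\sum_i(p_S(x_i)/p(x_i)-1)$ otherwise. The second density becomes $\mathbb P(T=n)+\sum_i\zeta_n(x_i)/p(x_i)$. The linear replacement is exact when $n\le1$. By (A.2) and Lemma B.2, the total change in $L^1$ is at most

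$$
2\,\mathbb P(\rho(S)>1)+C\,\mathbb E\big[R_T(S)^2;\ T\ge2,\ \rho(S)\le1\big]\le C\mathcal E_3 .
$$

Hence $|2\Delta-I|\le C\mathcal E_3$, where

$$
I=\sum_{n\ge0}\mathbb E_{p^{\otimes n}}\Big|\mathbb P(T=n)-v_n+\sum_{i=1}^n\frac{\zeta_n(x_i)}{p(x_i)}\Big|.
$$

For a constant $u$ and a centered variable $Z$, Jensen's inequality and the triangle inequality give

$$
\tfrac13(|u|+\mathbb E|Z|)\le\mathbb E|u+Z|\le|u|+\mathbb E|Z|.
$$

Each $\zeta_n$ sums to zero, so (A.1) yields $I\asymp\mathcal E_1+\mathcal E_2$. The upper bound follows. For the lower bound, Lemma B.1 gives $I+\mathcal E_3\le2\Delta+C\mathcal E_3\lesssim\Delta$. ∎

*Proof of Theorem 4.3.* We have $0<\varepsilon<1$, because $D(s)$ is positive for small $s$ and tends to zero. Put $\ell(s)=\log(e/F_K(s))$.

*Lower bounds.* Let $\varphi\ge0$ be optimal for $D(s)$. At $s=K$, apply Lemma B.1 to $\varphi/\sqrt2$ and use $F_K(K)\ge1/2$. This gives the lower bound in (4.3).

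For general $s$,

$$
\kappa(s)\langle\mu_s,\varphi^2\rangle\le\min\{\kappa(s),\ s+K\}\le9\ell(s).
$$

Indeed, $\kappa(s)\le9$ if $s\ge K/e^2$, and otherwise $F_K(s)\le(es/K)^K\le e^{-K}$. Applying Lemma B.1 to $\varphi/(3\sqrt{\ell(s)})$ gives $\min\{1,D(s)\}\le45\Delta\sqrt{\ell(s)}/F_K(s)$. Since $F_K(\Gamma_K)$ is uniform,

$$
\varepsilon\le\Delta+45\Delta\int_\Delta^1\frac{\sqrt{\log(e/y)}}y\,dy\lesssim\Delta\log^{3/2}(e/\Delta).
$$

In particular $\varepsilon\lesssim\sqrt\Delta$, so $\log(e/\Delta)\lesssim\log(e/\varepsilon)$. The lower bound in (4.2) follows.

*Reduction of the upper bounds.* We have $\rho\le\kappa D$, and $D$ is nonincreasing. Multiplying the density of $\Gamma_{K+1}$ by $K/s$ gives the density of $\Gamma_K$. By convexity of the norm and Lemma B.2,

$$
\mathcal E_2+\mathcal E_3\le3\,\mathbb E\min\{1,\rho(S)\}\le3\,\mathbb E\big[\kappa(S)\min\{1,D(S)\}\big]\le6\varepsilon.
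$$

It remains to bound $\mathcal E_1=2d_{\rm TV}(|M|,T)$.

The function $H(s)=B(s)/\sqrt{\max(1,\Lambda_s)}$ is continuous and nonincreasing, and

$$
\min(1,H)\le\sqrt2\min(1,D).\tag{B.2}
$$

If $\Lambda_s\ge\Lambda/2$, this is immediate from (2.2). Otherwise $\Lambda<2B(s)$, and (2.2) gives $D(s)\ge\min\{1,B(s)\}/\sqrt2$.

*Upper bound in (4.3).* Condition on $\Gamma_K=s\ge2\Lambda$, and put $y=\Lambda_s/s\le1/2$. Then $T$ is a $\mathrm{Bin}(K-1,y)$ variable plus an independent Bernoulli variable. The difference $|M|-T$ is independent of $T$ and Poisson with mean $B(s)$.

By unimodality, a unit shift changes the binomial law in total variation by its largest probability. This is at most $C(1+Ky(1-y))^{-1/2}$. The conditional distance is therefore at most

$$
C\sqrt{1+2s/K}\,\min\{1,H(s)\}.
$$

The square root increases in $s$ and the minimum decreases, so the expectation of their product is at most the product of their expectations. With $\mathbb E\Gamma_K=K$ and (B.2), we obtain $\mathcal E_1\lesssim F_K(2\Lambda)+\varepsilon$.

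*Upper bound in (4.2).* Let $T_u$ and $O_u$ count the arrivals in $[0,u]$ with nonzero and zero patterns. These are independent Poisson processes, and $\mathbb ET_u=\Lambda_u$. Fix $s>0$ and let $T'=T_{\max(\Gamma_K,s)}$, so that $\mathbb P(T'\ne T)\le F_K(s)$.

Conditioning on the time of the $(n+1)$th nonzero pattern gives

$$
Q(n):=\mathbb P(T'\le n<|M|)=\int_s^\infty\mathbb P(T_u=n)\,\mathbb P(O_u\ge K-n)\,d\Lambda_u.
$$

Since $T'\le|M|$, we have $Q(n)-Q(n+1)=\mathbb P(|M|=n+1)-\mathbb P(T'=n+1)$ and $\mathbb P(|M|=0)\le\mathbb P(T'=0)$. The second factor of the integrand is nondecreasing in $n$. Therefore

$$
d_{\rm TV}(|M|,T')=\sum_{n\ge0}\big(Q(n)-Q(n+1)\big)_+\le\int_s^\infty\mathbb E[Z_u;\ \Gamma_K\le u]\,d\Lambda_u,
$$

where $Z_u=(1-\Lambda_u/(T_u+1))_+$.

We have $Z_u\le\min\{1,(T_u+1-\Lambda_u)_+/\Lambda_u\}$. If $\Lambda_u\ge1$, Bernstein's inequality gives $\mathbb P(\sqrt{\Lambda_u}Z_u>1+t)\le e^{-t^2/3}$ for $0\le t\le\sqrt{\Lambda_u}$, and the probability vanishes for larger $t$. Integrate the minimum of this tail and $F_K(u)$, and use $Z_u\le1$ when $\Lambda_u<1$. This gives

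$$
\mathbb E[Z_u;\ \Gamma_K\le u]\le\frac{C\,F_K(u)\sqrt{\ell(u)}}{\sqrt{\max(1,\Lambda_u)}}.
$$

By monotonicity and Fubini's theorem,

$$
\mathcal E_1\lesssim F_K(s)+\sqrt{\ell(s)}\;\mathbb E\,H(\max(\Gamma_K,s)).
$$

Choose the smallest $s$ with $F_K(s)\ge\varepsilon$ and $H(s)\le1$. Either $F_K(s)=\varepsilon$ or $H>1$ on $(0,s)$, so (B.2) gives $F_K(s)\le\sqrt2\varepsilon$. Also $\ell(s)\le\log(e/\varepsilon)$ and $H(\max(\Gamma_K,s))\le\min\{1,H(\Gamma_K)\}$. A final application of (B.2) completes the proof. ∎

### B.3. Superposition representation truncation

*Proof of Theorem 4.5.* Here $M^K\sim\mathrm{Poi}(\mu_K)$ and $M-M^K\sim\mathrm{Poi}(b_K)$ are independent. For the lower bound, apply Lemma A.3 with $\varphi$ optimal for $D(K)$ and $U=\langle M^K,\varphi\rangle$. This is allowed because $\operatorname{Var}U\le\langle\mu,\varphi^2\rangle\le1$.

For the upper bound, take a nonnegative optimal decomposition $b_K=b'+b''$. By (A.3), passing from $\mathrm{Poi}(\mu)$ to $\mathrm{Poi}(\mu-b'')$ costs at most $(\sum b''^2/\mu)^{1/2}$. Passing from there to $\mathrm{Poi}(\mu_K)$ costs at most $|b'|$. ∎

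### B.4. Power-law truncation

*Proof of Theorem 4.7.* Fix a small $\theta_0\le1$ such that $\nu(\theta)\asymp\theta^{-1-d}$ and $\theta/2\le1-\pi(\theta)\le2\theta$ on $(0,\theta_0]$. Atoms above $\theta_0$ contribute $O(1)$ to $\Lambda$. Substituting $\theta=z/N$ below $\theta_0$ and using dominated convergence gives

$$
\Lambda\asymp N^d,\qquad\mu(\mathcal X_1)=N\int h(1\mid\theta)\pi(\theta)^{N-1}\nu(d\theta)\sim c\,\Gamma(1-d)N^d.\tag{B.3}
$$

In particular, $\mu(\mathcal X_1)\asymp N^d$ for all $N\ge1$.

*Part (iii).* The measure $\nu-\nu_K^+$ has mass at most $K$. Put $K'=\max(K,N^d)$, and choose $\delta\asymp K'^{-1/d}$ with $\nu[\delta,\theta_0]=2K'$. Then $\nu_K^+[\delta,\theta_0]\ge K'$, so

$$
B(K)\gtrsim K'\min(1,N\delta)\asymp NK'^{\,1-1/d}.
$$

By (2.2) and (B.3), $D(K)\gtrsim\min\{N^{d/2},N^{1-d/2}K^{1-1/d}\}$. Now use (4.3) or Theorem 4.5.

The same mass argument gives $m_1(K)\gtrsim K^{1-1/d}$. So every series representation satisfying (P3) has

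$$
\alpha\le1/d-1.\tag{B.4}
$$

*Part (i).* Put $\bar\theta=\min(1,\theta)$. By (P2), both $1-\pi^N$ and $Nh(1\mid\theta)\pi^{N-1}$ equal $N\bar\theta+O(N^2\bar\theta^2)$, uniformly in $N$ and $\theta$. Hence

$$
B(s)=Nm_1(s)+O(N^2m_2(s)),\qquad b_s(\mathcal X_1)=Nm_1(s)+O(N^2m_2(s)).\tag{B.5}
$$

Let $t(s)=N^{1-d/2}m_1(s)$. By (P3), $m_2\lesssim m_1^{(2-d)/(1-d)}$ for all $s$, so

$$
N^2m_2(s)\lesssim t(s)^{(2-d)/(1-d)}\,N^{-d^2/(2-2d)}.\tag{B.6}
$$

Both $\mu$ and $b_s$ are constant on $\mathcal X_1$. Taking $b''=b_s\mathbf 1_{\mathcal X_1}$ in (2.1), and using (2.2), gives

$$
N^{-d/2}B(s)\lesssim D(s)\le\frac{b_s(\mathcal X_1)}{\sqrt{\mu(\mathcal X_1)}}+CN^2m_2(s).
$$

It follows that $D(s)\asymp t(s)$ whenever $t(s)\le t_0$, for a small constant $t_0>0$.

If $t(K)>t_0$, let $j>K$ be the first integer with $t(j)\le t_0$. The ratios $m_1(j)/m_1(j-1)$ are bounded below, so $D(K)\ge D(j)\gtrsim t_0$. Thus $\min\{1,D(K)\}\asymp\min\{1,N^{1-d/2}K^{-\alpha}\}$. This proves the superposition case and the lower bound for series.

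For the series upper bound we use (4.3). First,

$$
\varepsilon\lesssim\mathbb E\,t(\Gamma_K)\le N^{1-d/2}\big(m_1(K/2)+m_1(0)e^{-K/6}\big)\lesssim N^{1-d/2}K^{-\alpha}.
$$

If $K\ge4\Lambda$, then $F_K(2\Lambda)\le e^{-K/6}\lesssim K^{-\alpha}$. If $K<4\Lambda$, then (B.3) and (B.4) give $N^{1-d/2}K^{-\alpha}\gtrsim1$, and the bound is trivial.

*Part (ii).* Suppose $s/K\to1$. By (B.5) and (B.6),

$$
b_s(\mathcal X\setminus\mathcal X_1)\to0,\qquad b_s(\mathcal X_1)\sim At\,N^{d/2}.\tag{B.7}
$$

In particular $B_{N,K}\ge B(K)/2\to\infty$, so (4.1) tends to $1$.

When comparing $\mathrm{Poi}(\mu)$ with $\mathrm{Poi}(\mu_K)$, the coordinates outside $\mathcal X_1$ contribute $o(1)$. On $\mathcal X_1$ the total count is sufficient. It is Poisson under both laws, with means that diverge and differ asymptotically by $At/\sqrt{c\,\Gamma(1-d)}$ standard deviations. The local central limit theorem gives the stated limit for $d_{\rm TV}(\mathrm{Poi}(\mu),\mathrm{Poi}(\mu_K))$. This settles the superposition case.

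For a series it suffices to show that $d_{\rm TV}(M^K,\mathrm{Poi}(\mu_K))\to0$. We use the bound $d_{\rm TV}(\mathrm{Bin}(K,y),\mathrm{Poi}(Ky))\le y$ of Barbour and Hall (1984). Given $S=s$, it places the law of $M^K$ within $\Lambda/s$ of $\mathrm{Poi}((K/s)\mu_s)$. By (A.3), the conditional distance to $\mathrm{Poi}(\mu_K)$ is at most

$$
\frac\Lambda s+\big|\sqrt{K/s}-1\big|\sqrt\Lambda+d_{\rm TV}(\mathrm{Poi}(\mu_s),\mathrm{Poi}(\mu_K)).
$$

By (B.4), $\Lambda/K\to0$. Also $S=K+O_{\mathbb P}(\sqrt K)$. So at $s=S$ the first two terms vanish in probability. The third does too, by (B.7), using the first bound of (A.3) off $\mathcal X_1$ and the second on $\mathcal X_1$. The conditional distance is at most $1$, so bounded convergence finishes the proof. ∎

## Appendix C. Proofs of normalized truncation bounds

### C.1. Poissonization

*Proof of Lemma 5.1.* Attach labels to the pattern counts and pool the $n$ observations into a multiset of $J$ labels. If $J\ge N$, draw $N$ of its members without replacement. Otherwise declare failure.

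Given the random measure and success, the output is an i.i.d. sample from the normalized measure. Let $P',P''$ be the two sample laws, and let $Q',Q''$ be the sub-probability laws of successful outputs. Then $Q'\le P'$ and $Q''\le P''$. For any event $A$,

$$
P'(A)-P''(A)\le\mathbb P(J'<N)+Q'(A)-Q''(A)\le\mathbb P(J'<N)+d_{\rm TV}(M',M''),
$$

where $J'\mid\Theta'\sim\mathrm{Poi}(n\Theta'(\Psi))$. Finally,

$$
\mathbb P(J'<N)\le\mathbb Ee^{1-J'/N}\le e\,\mathbb Ee^{-n\Theta'(\Psi)/(2N)},
$$

and Campbell's formula for Poisson processes evaluates the last expectation. ∎

*Proof of Corollary 5.2.* For $n\ge N$, Lemma 5.1, (P1) and Theorem 4.7(i) give

$$
\Delta^\Xi_{N,K}\lesssim n^{1-d/2}K^{-\alpha}+e^{-c'(n/N)^d}
$$

for some $c'>0$. Take $n=\lceil CN\log^{1/d}(e/t)\rceil$ with $C$ large. ∎

### C.2. The normalized inverse-Lévy representation

*Proof of Theorem 5.3(i).* Let $W_K=\sum_{k\le K}\theta_k$ and $Q_K=\sum_{k\le K}\theta_k^2$, with limits $W$ and $Q$. The weights decrease, so $Q_K/W_K\ge Q/W$. Truncation therefore raises the probability that two draws coincide by

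$$
\mathbb E\Big[\frac{Q_K}{W_K^2}-\frac Q{W^2}\Big]\ge\mathbb E\,\frac{Q\,(W-W_K)}{W^3}>0.
$$

Since $\Gamma_k/k\to1$, almost surely $\theta_k\sim(c/(dk))^{1/d}$. Hence $K^{1/d-1}(W-W_K)$ has a positive limit. By Fatou's lemma, the increase is $\gtrsim K^{1-1/d}$.

Let $f$ report membership of a set of $G$-mass $1/2$. The probability that $Y_1=Y_2$ then changes by half of this increase. ∎

### C.3. The superpolynomial representation

*Proof of Theorem 5.3(ii).*

*Step 1: shrinking.* For $j\ge1$, put $z_j=j/(j+1)$. The measure $z_j^{1/d}\Theta$ has normalization $\Xi$ and rate density

$$
\tilde\nu_j(\theta)=c\,z_j\,\theta^{-1-d}\exp(-\lambda z_j^{-1/d}\theta).
$$

These densities increase to $\nu(\theta)$, and

$$
\tilde\nu_{j+1}/\tilde\nu_j\ge z_{j+1}/z_j\ge1+(j+1)^{-2}.\tag{C.1}
$$

*Step 2: matching moments.* Put $a_j=2^{-j}$, $\delta_j=a_je^{-j^{2/3}}$ and $m=\lceil\sqrt j\rceil$. With $P_i$ the Legendre polynomials, define

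$$
k_m(x,y)=\sum_{i<m}(2i+1)P_i(2x-3)P_i(2y-3).
$$

Then $\int_1^2q(x)k_m(x,y)\,dx=q(y)$ for all real $y$ and all polynomials $q$ of degree less than $m$. We have $|P_i|\le1$ on $[-1,1]$ and $|P_i|\le6^i$ on $[-3,3]$. Hence $|k_m|\le m^26^m\le24^m$ on $[1,2]\times[0,1]$. Define

$$
u_j(\theta)=\frac{\mathbf 1\{a_j\le\theta\le2a_j\}}{a_j\theta}\int_0^{\delta_j}k_m\Big(\frac\theta{a_j},\frac y{a_j}\Big)\,y\,\tilde\nu_j(y)\,dy,\qquad\nu_j=\tilde\nu_j\mathbf 1_{(\delta_j,\infty)}+u_j .
$$

The reproducing property gives

$$
\int\theta^l\big(\nu_j(\theta)-\tilde\nu_j(\theta)\big)\,d\theta=0,\qquad l=1,\dots,m.\tag{C.2}
$$

*Step 3: nesting.* On $[a_j,2a_j]$ we have $\tilde\nu_j\gtrsim a_j^{-1-d}$ and $|u_j(\theta)|\lesssim24^ma_j^{-2}\delta_j^{1-d}$. So for large $j$,

$$
|u_j(\theta)|/\tilde\nu_j(\theta)\le C\,24^me^{-(1-d)j^{2/3}}\le j^{-3}.
$$

By (C.1), there is a $j_0$ such that for all $j\ge j_0$,

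$$
0\le\nu_j\le(1+j^{-3})\,\tilde\nu_j\mathbf 1_{(\delta_j,\infty)}\le\big(1-(j+1)^{-3}\big)\,\tilde\nu_{j+1}\mathbf 1_{(\delta_{j+1},\infty)}\le\nu_{j+1}.
$$

Moreover $\nu_j\to\nu$ pointwise, and $\int\nu_j\asymp\delta_j^{-d}=2^{jd(1+o(1))}$.

Let $j(K)$ be the largest $j\ge j_0$ with $\int\nu_j\le K$. Read $\nu_{j(K)}$ as zero if there is none. The increments $\nu_{j(K)}-\nu_{j(K-1)}$ are nonnegative, have finite mass (possibly zero), and sum to $\nu$. They define a superposition representation in which $\Theta_K$ has rate density $\nu_{j(K)}$, and so has at most $K$ atoms in expectation. For $j=j(K)$ we have $a_j=K^{-1/d+o(1)}$ and $m\gtrsim\sqrt{\log K}$.

*Step 4: the error.* Apply Lemma 5.1 with $\Theta'\sim\mathrm{CRM}(\tilde\nu_j)$ and $\Theta''=\Theta_K$. The function $\omega=\nu_j-\tilde\nu_j$ is supported on $(0,2a_j]$ and satisfies $|\omega(\theta)|\le\nu(\theta)$. Hence $\int\theta^l|\omega(\theta)|\,d\theta\le Ca_j^{-d}(2a_j)^l$ for all $l\ge1$.

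Given the total count $k$ of a Poisson pattern, its allocation among the $n$ observations does not depend on $\theta$. Use (A.3), expand $e^{-n\theta}$, and cancel the powers up to $m$ by (C.2). If $4na_j\le1$, this gives

$$
\begin{aligned}
d_{\rm TV}(M',M'')&\le\sum_{k\ge1}\Big|\int e^{-n\theta}\frac{(n\theta)^k}{k!}\,\omega(\theta)\,d\theta\Big|\\
&\le\sum_{l>m}\frac{(2n)^l}{l!}\int\theta^l|\omega(\theta)|\,d\theta\le Ca_j^{-d}(4na_j)^m .
\end{aligned}
$$

Define $\xi>0$ by $1/(d+\eta)=1/d-3\xi$, and take $n=\lceil NK^\xi\rceil$. If $K\ge N^{d+\eta}$ and $K$ exceeds a threshold independent of $N$, then $4na_j\le K^{-\xi}$. Since $z_j\ge1/2$, the second term in Lemma 5.1 is at most $\exp(1-c'K^{\xi d})$ for some $c'>0$. Therefore

$$
\Delta^\Xi_{N,K}\le CK^{1+o(1)-\xi m}+\exp(1-c'K^{\xi d})\le C_\eta\exp\big(-c_\eta(\log K)^{3/2}\big).
$$

Enlarging $C_\eta$ covers the remaining values of $K$. ∎

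## References

Avital, A., Kontorovich, A., Vershynin, R. and Zou, G. (2026). Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049.

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 473–480.

Campbell, T., Huggins, J. H., How, J. P. and Broderick, T. (2019). Truncated random measures. *Bernoulli* 25, 1256–1288. arXiv:1603.00861.

Ferguson, T. S. and Klass, M. J. (1972). A representation of independent increment processes without Gaussian components. *Ann. Math. Statist.* 43, 1634–1643.

Gnedin, A., Hansen, B. and Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probab. Surv.* 4, 146–171.

Ishwaran, H. and James, L. F. (2001). Gibbs sampling methods for stick-breaking priors. *J. Amer. Statist. Assoc.* 96, 161–173.

Johnson, W. B. and Schechtman, G. (1989). Sums of independent random variables in rearrangement invariant function spaces. *Ann. Probab.* 17, 789–808.

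Kingman, J. F. C. (1967). Completely random measures. *Pacific J. Math.* 21, 59–78.

Lee, J., Miscouridou, X. and Caron, F. (2019). A unified construction for series representations and finite approximations of completely random measures. arXiv:1905.10733.

Li, X. and Campbell, T. (2020). Truncated simulation and inference in edge-exchangeable networks. arXiv:2005.08136.

Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L. and Broderick, T. (2020). Independent finite approximations for Bayesian nonparametric inference. arXiv:2009.10780.

Smirnov, G. (2026). TV between Bernoulli products, up to constants. arXiv:2609.19222.

Tankov, P. (2010). High order weak approximation schemes for Lévy-driven SDEs. arXiv:1012.5806.

Zhang, J. and Dassios, A. (2025). Posterior sampling from truncated Ferguson-Klass representation of normalised completely random measure mixtures. *Bayesian Anal.* 20, 795–825.
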